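# PAIRWISE ADJACENT EXTREME POINTS IN FLOW POLYTOPES AND TOTALLY UNIMODULAR POLYTOPES

Claude

*Autonomous unpublished manuscript*

ABSTRACT - We ask how many extreme flows of a network can be pairwise adjacent. In such a family every proper subfamily is affinely independent. Hence a flow polytope of dimension $d$ has at most $d+2$ pairwise adjacent vertices, and when $d$ is not divisible by 4 the largest possible number is $d+1$. It follows that the graph of the $n\times n$ assignment polytope has clique number of order $n^2$. For polytopes with a totally unimodular constraint matrix, the largest possible number is exactly $\lfloor 6(d+1)/5\rfloor$ in every dimension $d$.

## 1. Introduction.

Consider a network $G$ with arc set $A$, node arc incidence matrix $E$, supplies $e$ and capacities $b$. Its feasible flows form the *flow polytope*

$$P=\{x\in R^A:\ Ex=e,\ 0\le x\le b\}.\tag{1.1}$$

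The data are arbitrary real numbers. Infinite capacities are allowed, and boundedness of $P$ is needed only in Corollary 4.1. When $E$ is any totally unimodular matrix, we call (1.1) a *totally unimodular polytope*. We write $d$ for the dimension of $P$. A *clique* is a set of pairwise adjacent vertices.

Gallo and Sodini (1979) described the neighbors of an extreme flow by means of cycles. They noted [6, Corollary 3.3] that in an uncapacitated network internally disjoint source-sink paths give adjacent extreme flows. A network made of $d+1$ such paths therefore has a clique of size $d+1$. Can a clique be much larger? A degenerate extreme flow may have exponentially many neighbors, so degrees do not answer the question. For other combinatorial polytopes, such as cut polytopes, cliques do grow faster than any polynomial in the dimension [11]. The clique number has been studied as a measure of the difficulty of a problem, see Bondarenko and Maksimenko (2008).

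The closest earlier work concerns one flow polytope, the assignment polytope $\Omega_n$, of dimension $(n-1)^2$. Huang, Li, Swartz and Sze (2023) computed its clique number $\omega(n)$ for $n\le7$. They constructed cliques of size $\lfloor (n+1)^2/4\rfloor$ and gave a superexponential upper bound. By vertex transitivity, the independent sets of Kane, Lovett and Rao (2019) and of Coregliano and Jeronimo (2020) give an exponential upper bound, which is the best we know of.

The bound $d+1$ is known in some other situations. Mori and Ohsugi (2026) show that cliques span simplex faces in simple polytopes and in 0/1 polytopes with a quadratic toric ideal. For potential differences, the duals of flows, it follows from a coloring of Dutour Sikirić et al. (2021). It fails for flows, since $\Omega_3$ has dimension 4 and six pairwise adjacent vertices.

Theorem 3.2 below shows that for flows it never fails by more than one. In particular $\omega(n)\le(n-1)^2+2$. Theorem 4.1 treats all totally unimodular polytopes, where the exact bound is $\lfloor 6(d+1)/5\rfloor$. Corollary 4.1 lists the bounded ones whose vertices are all pairwise adjacent.

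Two points are left open. We do not decide between $d+1$ and $d+2$ for flow polytopes of dimension $8,12,16,\dots$, and we do not determine the leading constant of $\omega(n)$.

## 2. Basic definitions.

Networks may have parallel arcs. A loop can be subdivided, which only repeats a coordinate, so we exclude loops. A *cycle* $\gamma$ visits no node twice and may use arcs in either direction. As in [6], the vector $\mu(\gamma)$ equals $1$ on its forward arcs, $-1$ on its reverse arcs and $0$ elsewhere.

Let $L$ be a subspace of $R^A$. A nonzero vector $u\in L$ is *elementary* if its support is minimal. Equivalently, every vector of $L$ with support inside that of $u$ is a multiple of $u$. An elementary vector with entries $0,\pm1$ is *primitive*. The space $L$ is *regular* if every elementary vector is a multiple of a primitive one. The regular spaces are exactly the kernels of totally unimodular matrices [15]. For an incidence matrix the kernel is the space of *circulations*, and its primitive vectors are the $\mu(\gamma)$.

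A *unit clique* of $L$ is a finite set $K\subset L$ such that $x-y$ is primitive for all distinct $x,y\in K$. After a translation $K$ contains $0$, so we take its members to be integer vectors.

A *dependency* of a finite set $K$ is a vector $\lambda\in R^K$ with
$$\sum_x\lambda_x=0,\qquad \sum_x\lambda_xx=0 .$$
The words *dependent* and *independent*, applied to point sets, are meant in this affine sense.

A subset $T$ of a unit clique $K$ is *null* if $|T|$ is even and all entries of $\sum_{x\in T}x$ are even. Under symmetric difference $\triangle$ the null sets form a vector space over $GF(2)$. The rank of an integer matrix cannot increase modulo 2, and so
$$\dim\{\text{dependencies of }K\}\le\dim\{\text{null subsets of }K\}.\tag{2.1}$$
In particular, every dependent subset of $K$ contains a nonempty null set.

We write $[\,\cdot\,]$ for the truth value, 0 or 1, of a statement.

## 3. Pairwise adjacent extreme flows.

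We start from the following part of the characterization in [6].

**THEOREM 3.1** (Gallo and Sodini). *If $x$ and $y$ are adjacent extreme flows, then $x-y=\delta\mu(\gamma)$ for some cycle $\gamma$ and some $\delta>0$.*

More generally, adjacent vertices $x,y$ of any set (1.1) differ by an elementary vector of $\ker E$. Indeed, their midpoint is strictly between the bounds on the support of $x-y$. If $z\in\ker E$ has its support there, the midpoint can be moved slightly along both $z$ and $-z$ within $P$. It stays on the edge, so $z$ is a multiple of $x-y$.

Three lemmas lead to the main result. The first removes the numerical data.

**LEMMA 3.1.** *Let $Q$ be a clique of a totally unimodular polytope and let $x^0\in Q$. For some $\delta>0$, the set $(Q-x^0)/\delta$ is a unit clique of $\ker E$.*

PROOF: For distinct $x,y\in Q$, the nonzero entries of $x-y$ have a common absolute value $\delta(x,y)$. Three distinct vertices $x,y,z$ are not collinear, so $x-y$ is not a multiple of the elementary vector $y-z$. Hence some $a\in A$ has $x_a\ne y_a=z_a$, which gives $\delta(x,y)=\delta(x,z)$. Thus $\delta(x,y)$ is the same for all pairs. $\square$

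The second replaces flows by assignments.

**LEMMA 3.2.** *Let $K$ be a unit clique of circulations on $G$, with $|K|\ge2$. There is a bipartite multigraph $H$, which is a subdivision of a subgraph of $G$, and there are perfect matchings $M_x$ of $H$, $x\in K$, such that:*

*(a) for $x\ne y$, the set $M_x\triangle M_y$ is a single cycle;*

*(b) if the edge $f$ of $H$ comes from the arc $a$, then $[f\in M_x]=c\pm x_a$, where the integer $c$ and the sign do not depend on $x$.*

PROOF: Delete the arcs on which all members of $K$ agree, and then the isolated nodes. On each remaining arc the members of $K$ take two consecutive values, which we call *low* and *high*. For a node $v$ put
$$S_v(x)=\{a\text{ leaving }v:\ x_a\text{ is high}\}\cup\{a\text{ entering }v:\ x_a\text{ is low}\}.$$
By conservation of flow, $|S_v(x)|$ does not depend on $x$. The set $S_v(x)\triangle S_v(y)$ consists of the arcs at $v$ on the cycle of $x-y$, so it has 0 or 2 elements. Every arc at $v$ lies in some, but not all, of the sets $S_v(x)$.

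We claim that either every $S_v(x)$ contains exactly one arc at $v$, or every $S_v(x)$ misses exactly one. Take two different sets of the family, say $C\cup\{a\}$ and $C\cup\{a'\}$. Any other set of the family differs from each of them in two elements, so it contains neither or both of $a,a'$. It is therefore of one of the forms
$$C\cup\{c\}\quad(c\notin C\cup\{a,a'\}),\qquad (C\cup\{a,a'\})-\{c'\}\quad(c'\in C).$$
Two sets of different forms would differ in four elements, so at most one form occurs. Hence either all the sets contain $C$, and $C$ is empty, or all lie in $C\cup\{a,a'\}$, which is then the set of all arcs at $v$. This proves the claim.

Color $v$ white if the first alternative holds, and black otherwise. At a white node, $x$ *selects* the arc in $S_v(x)$. At a black node it selects the arc missing from $S_v(x)$.

An arc $(u,v)$ belongs to exactly one of $S_u(x)$ and $S_v(x)$. If $u$ and $v$ have different colors, it is thus selected at both ends or at neither. If they have the same color, it is selected at exactly one end. Subdivide each arc of this last kind by a node of the other color. The result is a bipartite multigraph $H$.

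Let $M_x$ consist of the undivided arcs selected by $x$ and, for each divided arc, the half at whose end $x$ selects it. Every node meets exactly one edge of $M_x$. Statement (b) holds by construction, and $M_x\triangle M_y$ is the subdivided cycle of $x-y$. $\square$

The third is a parity argument in the manner of Berlekamp's "Oddtown" theorem [1]. It rests on the relation between the sign of a cyclic permutation and its number of fixed points, which was used in [7] to construct independent sets.

**LEMMA 3.3.** *Let $K$ be a unit clique of circulations on $G$, and let $T\subseteq K$ be a nonempty null set. Then $T=K$, $|K|\equiv2\pmod 4$, and the undirected graph of $G$ contains a subdivision of $K_{3,3}$.*

PROOF: Take $H$ and $M_x$ from Lemma 3.2, and number the nodes of each color from 1 to $\nu$. Then $M_x$ defines a permutation $\sigma_x$. Let $s(x)\in\{0,1\}$ be its parity.

If the cycle $M_x\triangle M_y$ has $2\ell$ edges, then $|M_x\cap M_y|=\nu-\ell$. Moreover $\sigma_x^{-1}\sigma_y$ is a cycle of length $\ell$ (the identity if $\ell=1$), so $s(x)+s(y)\equiv\ell-1\pmod 2$. Since $|M_x|=\nu$, we obtain for all $x,y\in K$
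$$|M_x\cap M_y|\equiv\nu+1+s(x)+s(y)+[x=y]\pmod 2.\tag{3.1}$$

Let $n_f$ be the number of $x\in T$ with $f\in M_x$. It is even, by Lemma 3.2(b). Put $s(T)=\sum_{x\in T}s(x)$. Summing (3.1) over $x\in T$ gives, for every $y\in K$,
$$0\equiv\sum_{f\in M_y}n_f\equiv s(T)+[y\in T]\pmod 2.$$
A choice of $y$ in $T$ shows that $s(T)$ is odd. Then every $y\in K$ lies in $T$.

Now write $|K|=2k$ and sum (3.1) over the unordered pairs of distinct members. Modulo 2, the left side gives
$$\sum_f\binom{n_f}{2}\equiv\sum_f\frac{n_f}{2}=k\nu ,$$
and the right side gives
$$\binom{2k}{2}(\nu+1)+(2k-1)s(K)\equiv k\nu+k+1 .$$
Hence $k$ is odd.

Finally we use a theorem of Little [9]. If a bipartite graph contains no subdivision of $K_{3,3}$, it has an edge set $F$ such that the permutation of every perfect matching $M$ has the parity of $|M\cap F|$. Parallel edges may be put in $F$ or left out together. If $H$ had such a set, then $s(K)\equiv\sum_{f\in F}n_f$ would be even. So $H$, and with it $G$, contains a subdivision of $K_{3,3}$. $\square$

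**THEOREM 3.2.** *Let $Q$ be a set of pairwise adjacent extreme flows on $G$. Every proper subset of $Q$ is affinely independent. If $Q$ itself is affinely dependent, then $|Q|\equiv2\pmod4$ and $G$ contains a subdivision of $K_{3,3}$.*

PROOF: By Lemma 3.1 we may replace $Q$ by a unit clique. A dependent subset contains a nonempty null set by (2.1), and Lemma 3.3 applies. $\square$

**COROLLARY 3.1.** *A clique of a $d$-dimensional flow polytope has at most $d+2$ members. It has at most $d+1$ members if $d$ is not divisible by 4, or if the network is planar. The value $d+1$ is attained for every $d$, and $d+2$ is attained for $d=4$.*

PROOF: An independent subset of $P$ has at most $d+1$ members, so the bounds follow from Theorem 3.2. The examples are $d+1$ internally disjoint paths and $\Omega_3$. $\square$

Together with the construction in [7, Theorem 2.8], this gives the order of growth of $\omega(n)$.

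**COROLLARY 3.2.** *A set of permutations of $n$ objects, in which $\sigma^{-1}\tau$ has exactly one nontrivial cycle whenever $\sigma\neq\tau$, has at most $(n-1)^2+2$ members. Hence $\omega(n)=\Theta(n^2)$.*

The numerical example of [6] shows that two extreme flows can differ by a multiple of some $\mu(\gamma)$ without being adjacent. Our proof uses only this weaker relation, so Theorem 3.2 holds for it as well.

## 4. Totally unimodular constraints.

For a regular space $L$, the supports of the elementary vectors are the circuits of a regular matroid $M(L)$, and every regular matroid arises in this way. Call a disjoint union of circuits an *Eulerian set*. We use the following known facts, see [12] and [13].

(F1) (Tutte [15].) The Eulerian sets of $M(L)$ are closed under $\triangle$. They are exactly the supports of the $\{0,\pm1\}$-vectors of $L$.

(F2) (Camion.) Two regular spaces with the same matroid differ only by changes of sign of coordinates.

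(F3) (Seymour [14].) A regular matroid $M$ on $A$ is graphic, or cographic, or the matroid $R_{10}$ (of rank 5 on ten elements), or a 1-, 2- or 3-sum of regular matroids $M_1,M_2$. In the last case $A$ is partitioned into $A_1,A_2$, and $M_i$ has ground set $A_i\cup Z$, where $q=|Z|\in\{0,1,3\}$ and $|A_i|+q<|A|$. The set $Z$ contains no cocircuit of either $M_i$. It is a loop of neither if $q=1$, and a circuit of both if $q=3$. The Eulerian sets of $M$ are the sets $C_1\triangle C_2$ with $C_i$ Eulerian in $M_i$ and $C_1\cap Z=C_2\cap Z$.

The next criterion is also classical, and we include its short proof.

**LEMMA 4.1.** *A rational subspace $L$ is regular if and only if every integer vector of $L$ is congruent modulo 2 to a $\{0,\pm1\}$-vector of $L$.*

PROOF: Let $L$ be regular and let $x\in L$ be integer. The polytope $\{y\in L:\lfloor x/2\rfloor\le y\le\lceil x/2\rceil\}$ is nonempty, so by total unimodularity it contains an integer point $y$. The vector $x-2y$ is as required.

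Conversely, scale an elementary vector so that its entries are coprime integers. A congruent $\{0,\pm1\}$-vector is nonzero and has no larger support, so it is a multiple of the given vector. $\square$

**LEMMA 4.2.** *In a unit clique of a regular space $L$, every nonempty null set has at least six members. If $\dim L\le5$, there is at most one nonempty null set.*

PROOF: A primitive vector has an odd entry, so no null set has two members. Suppose that $\{x,y,z,w\}$ is null. Then $x-y$ and $z-w$ have the same support, and after renaming they equal the same vector $u$. Put $v=y-w$. Both $u+v=x-w$ and $u-v=z-y$ have entries $0,\pm1$, so $u$ and $v$ have disjoint supports. Then $x-w$ is not elementary, a contradiction.

If $T,T'$ are distinct nonempty null sets, then
$$|T\cup T'|=\tfrac12\left(|T|+|T'|+|T\triangle T'|\right)\ge9 .$$
By the first part, the 36 pairs among nine members have differences that are distinct modulo 2. But if $\dim L\le 5$, the integer vectors of $L$ fall into at most 32 classes modulo 2. $\square$

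We now express (F3) in terms of real vectors. Given a partition $A_1,A_2$ of $A$, let $x^{(i)}$ denote $x$ with its entries outside $A_i$ replaced by zero.

**LEMMA 4.3.** *Let $L$ be regular, and let $M(L)$ be a sum as in (F3). There is a linear map $\varphi:L\to R^q$ with the following properties.*

*(a) $\varphi(x)=0$ if and only if $x^{(1)},x^{(2)}\in L$.*

*(b) If $u$ is primitive and $\varphi(u)\neq0$, then $\varphi(u)=\pm1$ when $q=1$, and $\varphi(u)$ is a difference of two unit vectors when $q=3$. When $q=3$, the entries of every $\varphi(x)$ add up to zero.*

*(c) For $i=1,2$, the image $L_i$ of $L$ under $\pi_i(x)=(x|_{A_i},\varphi(x))$ is regular.*

PROOF: Choose regular spaces $U_i$ with $M(U_i)=M_i$. If $q=3$, change signs so that in both spaces the primitive vector supported on $Z$ is $\mathbf 1=(1,1,1)$. Define the rational space
$$L^*=\{(x_1,x_2):\ (x_1,z)\in U_1\text{ and }(x_2,z)\in U_2\text{ for some }z\in R^Z\}.$$
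Each of $x_1,x_2$ determines $z$, up to multiples of $\mathbf 1$ when $q=3$. We make two observations.

(i) *Every Eulerian set of $M(L)$ is the support of a $\{0,\pm1\}$-vector of $L^*$ for which $z$ can be taken to be zero or $\pm$ a unit vector.* Write the set as $C_1\triangle C_2$. If $|C_i\cap Z|\ge2$, replace both $C_i$ by $C_i\triangle Z$. By (F1) there are $\{0,\pm1\}$-vectors of $U_1,U_2$ with supports $C_1,C_2$. They agree on $Z$ after one of them is negated, if necessary.

(ii) *If $(x_i,z)\in U_i$ and $x_i$ is integer, then $z$ can be taken integer.* When $q=3$, make the last entry of $z$ zero. In a totally unimodular matrix with kernel $U_i$, the remaining entries of $z$ correspond to linearly independent columns. Cramer's rule shows that they are integers.

By (ii), Lemma 4.1 and (F1), the odd entries of an integer vector of $L^*$ form an Eulerian set of $M(L)$. By (i) and Lemma 4.1, the space $L^*$ is therefore regular, and $M(L^*)$ has the same Eulerian sets as $M(L)$. By (F2) we may change signs on $A_1,A_2$ in $U_1,U_2$ so that $L^*=L$.

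Put $\varphi(x)=z$ if $q\le1$, and $\varphi(x)=(z_2-z_3,\,z_3-z_1,\,z_1-z_2)$ if $q=3$. Both conditions in (a) say that $z$ can be taken to be zero. Statement (b) follows from (i), since a primitive vector is determined up to sign by its support.

As $Z$ contains no cocircuit, both $U_1$ and $U_2$ project onto $R^Z$. So $L_i=U_i$ if $q\le1$. If $q=3$, then $L_i$ is the image of $U_i$ under the map that replaces $z$ by its three differences. By (ii), an integer vector of $L_i$ comes from an integer vector $(x_i,z)\in U_i$. Adding $\mathbf 1$ if necessary, we may assume that $z$ has at most one odd entry. A congruent $\{0,\pm1\}$-vector of $U_i$ then maps to a congruent $\{0,\pm1\}$-vector of $L_i$. Lemma 4.1 gives (c). $\square$

The extremal examples are as follows. For $k+r\ge1$, let $P_{k,r}$ be the set of nonnegative $3\times3$ matrices $X^1,\dots,X^k$ and nonnegative numbers $t_1,\dots,t_{k+r}$ such that
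$$\text{all row and column sums of }X^j\text{ equal }t_j\quad(j\le k),\qquad t_1+\dots+t_{k+r}=1.\tag{4.1}$$
This is the join of $k$ copies of $\Omega_3$ and $r$ points. It has dimension $5k+r-1$, and its $6k+r$ vertices are pairwise adjacent.

**LEMMA 4.4.** *$P_{k,r}$ is a totally unimodular polytope.*

PROOF: It suffices to show that the solutions of the homogeneous form of (4.1) make up a regular space. We apply Lemma 4.1 to an integer solution, one block at a time.

If $t_j$ is even, the odd entries of $X^j$ form an edge-disjoint union of cycles of $K_{3,3}$. Alternating signs give a congruent $\{0,\pm1\}$-matrix with row and column sums 0.

If $t_j$ is odd, the odd entries form a permutation matrix, or the union of a row and a column, or the whole matrix. In the first case put 1 in all these positions. In the second put $-1$ at the crossing and 1 in the other four. In the third put $-1$ on the diagonal and 1 elsewhere. All row and column sums are then 1.

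For $j>k$, replace $t_j$ by its residue 0 or 1. The number of odd $t_j$ is even, so negating half of their blocks restores $\sum t_j=0$. $\square$

**THEOREM 4.1.** *Let $Q$ be a clique of a $d$-dimensional totally unimodular polytope. The minimal affinely dependent subsets of $Q$ are pairwise disjoint, and each has at least six members. Consequently*
$$|Q|\le\left\lfloor\frac{6(d+1)}5\right\rfloor ,$$
*and this bound is attained for every $d$.*

PROOF: By Lemma 3.1 it suffices to prove the first assertion for a unit clique $K$ of a regular space $L\subseteq R^A$. The lower bound six follows from (2.1) and Lemma 4.2. We prove disjointness by induction on $|A|$, following the cases of (F3).

*$M(L)$ is graphic.* By (F2) we may assume that $L$ is a space of circulations. By (2.1) and Lemma 3.3, no subset other than $K$ can be dependent.

*$M(L)$ is cographic.* By (F2) we may assume that $L$ is the space of potential differences on a connected network. The potential of a primitive vector takes exactly two values, which differ by 1. Translate $K$ so that $0\in K$. Every other $x\in K$ then has as potential the indicator of a nonempty proper node set $W_x$. The difference of two of these indicators cannot take both values $1$ and $-1$, so the sets $W_x$ form a chain. Their indicators are linearly independent modulo constants, and $K$ is independent.

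*$M(L)$ is $R_{10}$.* Here $\dim L=5$. By Lemma 4.2 and (2.1), the dependencies form a space of dimension at most one. So there is at most one minimal dependent set.

*$M(L)$ is a sum.* Take $\varphi$ and $\pi_i$ from Lemma 4.3, and divide $K$ into *classes* according to the value of $\varphi$. By (b), the distinct values of $\varphi$ on $K$ are pairwise equidistant, and hence affinely independent. Therefore
$$\sum_x\lambda_x=0\ \text{ and }\ \sum_x\lambda_x\varphi(x)=0\quad\text{imply that }\lambda\text{ sums to zero on every class.}\tag{4.2}$$

If $x\neq y$ are in the same class, then $(x-y)^{(1)}\in L$ by (a). Since $x-y$ is elementary, $x$ and $y$ agree on $A_1$ or on $A_2$. If they differ on $A_1$, every member of their class differs from one of them on $A_1$, and so agrees with both on $A_2$. Thus each class is constant on $A_1$ or on $A_2$. Let $K_1$ be the union of the classes that are constant on $A_2$, and let $K_2=K-K_1$.

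Let $\lambda$ be a dependency of $K$. By (4.2), the sum $\sum_{x\in K_1}\lambda_xx$ vanishes on $A_2$, and $\sum_{x\in K_2}\lambda_xx$ vanishes on $A_1$. The two sums add up to zero, so both vanish. Hence $\lambda$ restricts to dependencies of $K_1$ and $K_2$, and every minimal dependent set lies in $K_1$ or in $K_2$.

Next, let $\lambda\in R^{K_i}$ satisfy $\sum\lambda_x=0$ and $\sum\lambda_x\pi_i(x)=0$. Then $\sum\lambda_xx$ vanishes on $A_i$, and by (4.2) it also vanishes outside $A_i$. So $\pi_i$ is injective on $K_i$, and $K_i$ and $\pi_i(K_i)$ have the same dependencies.

We check that $\pi_i(K_i)$ is a unit clique of $L_i$. Let $u$ be the difference of two distinct members of $K_i$. The vector $\pi_i(u)$ is nonzero and has entries $0,\pm1$. Suppose that $w\in L$ and that the support of $\pi_i(w)$ lies in that of $\pi_i(u)$. By (b), $\varphi(w)=t\varphi(u)$ for some real $t$. By (a), the vector $w'=(w-tu)^{(i)}$ lies in $L$ and has $\varphi(w')=0$. Its support lies in that of $u$, so $w'=t'u$ for some $t'$. Hence
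$$\pi_i(w)=t\,\pi_i(u)+\pi_i(w')=(t+t')\,\pi_i(u),$$
and $\pi_i(u)$ is primitive. The regular space $L_i$ has $|A_i|+q<|A|$ coordinates, so the induction hypothesis applies to $\pi_i(K_i)$. This proves disjointness.

Now let $Q$ have $h$ minimal dependent subsets. Deleting one member from each leaves an independent set, so $|Q|-h\le d+1$. Since $6h\le|Q|$, the bound follows.

Finally, write $d+1=5k+r$ with $0\le r\le4$. The polytope $P_{k,r}$ of Lemma 4.4 has dimension $d$ and $6k+r=\lfloor6(d+1)/5\rfloor$ pairwise adjacent vertices. $\square$

We can also say when the whole vertex set is a clique. For faces of $\Omega_n$, the second assertion below goes back, to our knowledge, to Brualdi and Gibson [3].

**COROLLARY 4.1.** *The vertices of a nonempty bounded totally unimodular polytope are pairwise adjacent if and only if it is affinely equivalent to some $P_{k,r}$. Those of a nonempty bounded flow polytope are pairwise adjacent if and only if it is a simplex or is affinely equivalent to $\Omega_3$.*

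PROOF: Only necessity needs proof. By Theorem 4.1, the polytope is the join of the convex hulls of its minimal dependent vertex sets and of the remaining vertices. For a flow polytope, Theorem 3.2 shows that such a set must contain all the vertices. The factors of a join are faces, and faces are again totally unimodular polytopes. So we may assume that the vertex set $K$ is minimal dependent, and we must show that $P$ is equivalent to $\Omega_3$.

Delete the coordinates that are constant on $P$. The regular space $L=\ker E$ is then spanned by the differences of vertices. By Lemma 3.1, translate and rescale so that $K$ is a unit clique. Let $I$ and $J$ be the sets where its dependency $\lambda$ is positive and negative.

For $x\in I$ and $y\in J$, the independent set $K-\{x,y\}$ spans a facet. Indeed, the function equal to $|\lambda_y|$ at $x$, to $\lambda_x$ at $y$ and to zero on the rest of $K$ is orthogonal to $\lambda$, and hence is affine. The facet is defined by a bound on some coordinate $a(x,y)$, which takes two consecutive values on $K$. Up to sign and an additive constant, this coordinate is therefore the indicator of $\{x,y\}$. It follows that $\lambda_x=-\lambda_y$. We may thus take $\lambda=\pm1$, and $|I|=|J|=k\ge3$.

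Suppose that $k\ge4$. Choose $I'\subset I$ with three members and $J'\subset J$ with one. Choose integers $c_x$ with sum zero that are odd exactly on $I'\cup J'$. By Lemma 4.1, the vector $\sum c_xx$ is congruent to a $\{0,\pm1\}$-vector $\sum c'_xx$, with real $c'_x$ of sum zero.

The coordinate $a(x,y)$ of this vector is $\pm(c'_x+c'_y)$. It vanishes on $I'\times J'$ and on $(I-I')\times(J-J')$, and is $\pm1$ for the other pairs. So $c'$ takes values $\alpha,-\alpha,\beta,-\beta$ on $I'$, $J'$, $I-I'$, $J-J'$ respectively, with $\alpha-\beta=\pm1$. Then $\sum c'_x=2(\alpha-\beta)\ne0$, a contradiction.

Hence $k=3$. The only dependency says that two triples of vertices have the same sum. The same is true of the even and odd permutation matrices in $\Omega_3$, so the two polytopes are affinely equivalent. $\square$

## 5. Numerical example.

Take the $5\times5$ assignment network, with the nodes on each side numbered modulo 5. Table I lists ten assignments by the images of $0,1,2,3,4$.

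Table I.

| $c$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $i\mapsto i+c$ | 01234 | 12340 | 23401 | 34012 | 40123 |
| $i\mapsto 2i+c$ | 02413 | 13024 | 24130 | 30241 | 41302 |

Two assignments in the same row differ by a cycle of ten arcs. Two in different rows share one arc and differ by a cycle of eight arcs. So the ten extreme flows are pairwise adjacent.

Each row uses every arc exactly once. The clique is therefore dependent, and its size is 2 modulo 4, as Theorem 3.2 requires. The theorem also shows that no extreme flow is adjacent to all ten, although $\Omega_5$ has other cliques of size 13 [7].

The construction works for every odd prime $p$, with the multiplier 2 replaced by a primitive root modulo $p$. It gives a dependent clique of size $2p$ in $\Omega_p$. Thus the dependent case of Theorem 3.2 occurs with arbitrarily large cliques.

Table II gives the largest clique size in low dimensions, from Corollary 3.1 and Theorem 4.1. The two classes first differ at $d=5$, where the pyramid $P_{1,1}$ over $\Omega_3$ is totally unimodular but is not equivalent to any flow polytope.

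Table II.

| $d$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|---|
| flow polytopes | 2 | 3 | 4 | 6 | 6 | 7 | 8 | 9 or 10 | 10 | 11 |
| totally unimodular polytopes | 2 | 3 | 4 | 6 | 7 | 8 | 9 | 10 | 12 | 13 |
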